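\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb R}

\begin{document}

\title{Two-cycles in the retrieval states of the synchronous Blume-Emery-Griffiths network at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The zero-temperature stationary states near a stored pattern are studied rigorously for the synchronous Blume-Emery-Griffiths network with activity $a$, fixed connectivities $c_1\ge a^2c_2$ and non-negative self-couplings. The load $\alpha$ is small but extensive, and the retrieval error is of exponential order $\eps=e^{-{\rm const}/\alpha}$. For every fixed positive biquadratic self-coupling and no bilinear one, two-cycles exist. The largest of them flips a fraction $\eps^{\gamma+o(1)}$ of the neurons, with an explicit $\gamma\in(4/3,2]$. The bilinear self-coupling needed to remove them is $\eps^{\gamma/2+o(1)}$. Without biquadratic self-coupling these two quantities are at most $\eps^{2-o(1)}$ and $\eps^{1-o(1)}$. A positive self-coupling can therefore create cycles whenever $\gamma<2$, as in the fully connected network with uniform patterns, where $\gamma=38/27$.
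\end{abstract}

\section{Introduction}

At zero temperature, a symmetric network with synchronous updating ends in a fixed point or in a cycle of period two \cite{GO,GFP}. Boll\'e and Busquets Blanco \cite{BB} simulated the Blume-Emery-Griffiths (BEG) network to see which of the two occurs. Their cycles involved few neurons, as in the Hopfield model \cite{SMK}, and they conjectured that none survive in the retrieval region of a large network. Cycles were then left out of their replica theory, which allows for variable dilution and for two self-couplings, a bilinear one $J_{1,0}$ and a biquadratic one $J_{2,0}$.

Earlier work suggests that positive self-couplings can only support this simplification. For binary neurons, cycles are associated with negative self-interaction and frozen fixed points with positive self-interaction \cite{FK,MT}. A self-coupling that makes the coupling matrix positive semidefinite excludes all cycles \cite{GFP}. The closest rigorous work on retrieval is that of Koml\'os and Paturi \cite{KP}, who confine the Hopfield dynamics at small load to an exponentially small neighbourhood of the pattern, and the capacity bounds for BEG networks in \cite{LV,HL}. These results do not say whether that neighbourhood contains cycles. One may thus ask how much self-coupling, and of which type, is needed to free a retrieval state of cycles, and how large the cycles are below that amount.

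We study this question at small fixed load $\alpha$, for every activity $a\in(0,1)$ and all fixed connectivities with $c_1\ge a^2c_2$. This includes the fully connected network. Let $\eps$ be the exponential order of the retrieval error. For any fixed $J_{2,0}>0$ we prove that the threshold is $J_{1,0}=\eps^{\gamma/2+o(1)}$, and that below it the largest cycle flips a fraction $\eps^{\gamma+o(1)}$ of the neurons. The exponent $\gamma$ is given in (\ref{gamma}), and $o(1)$ refers to $\alpha\to0$ after $N\to\infty$. For $J_{2,0}=0$ we prove the upper bounds $\eps^{1-o(1)}$ and $\eps^{2-o(1)}$. When $\gamma<2$, switching on $J_{2,0}$ can therefore produce an extensive cycle in a retrieval state that had none. We know of no earlier proof that a Hebbian network with non-negative self-couplings has extensive two-cycles next to a stored pattern. Whether they exist when both self-couplings vanish remains open.

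The mechanism uses the third state. A positive $J_{2,0}$ makes some neurons stable both when silent and when active. These neurons serve as switches, which can be set so as to cancel the static bilinear field on other neurons. The latter are then free to alternate in sign.

Section \ref{model} defines the network. Section \ref{fields} contains the estimates on the local fields. The theorems are stated and proved in Section \ref{cycles}, and Section \ref{end} lists what is left open.

\section{The model}\label{model}

There are $N$ neurons $\sigma_i\in\{-1,0,1\}$ and $p=\lfloor\alpha N\rfloor$ patterns. The entries $\xi_i^\mu$ are independent, equal to $\pm1$ with probability $a/2$ each and to $0$ otherwise. Put $\eta_{1,i}^\mu=\xi_i^\mu$ and $\eta_{2,i}^\mu=(\xi_i^\mu)^2-a$. These variables are centred and uncorrelated, with variances $a_1=a$ and $a_2=a(1-a)$. Following \cite{BB}, the couplings and self-couplings of type $k=1,2$ are
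\begin{equation}
J_{k,ij}=\frac{c_{k,ij}}{c_ka_k^2N}\sum_{\mu=1}^p\eta_{k,i}^\mu\eta_{k,j}^\mu\quad(i\ne j),
\qquad D_k=\frac{\alpha J_{k,0}}{c_ka_k}.
\end{equation}
We set $J_{k,ii}=0$. The symmetric dilution variables $c_{k,ij}\in\{0,1\}$ have mean $c_k$, and the pairs $(c_{1,ij},c_{2,ij})$, $i<j$, are i.i.d.\ and independent of the patterns. Throughout,
\begin{equation}\label{hyp}
a\in(0,1),\qquad c_1,c_2\in(0,1],\qquad c_1\ge a^2c_2,\qquad J_{2,0}\ge0
\end{equation}
are fixed, while $J_{1,0}\in[0,1]$ may depend on $\alpha$.

We represent a neuron by $x_i=(\sigma_i,\sigma_i^2)\in\mathcal X=\{(0,0),(\pm1,1)\}$. Let $J$ act as $J_1$ on first coordinates and as $J_2$ on second coordinates, and let $D={\rm diag}(D_1,D_2)$. For $s\in\mathcal X$, the cell $K_s\subset\R^2$ is the closed convex cone of fields $h$ for which $s$ maximizes $s\cdot h$. Explicitly,
\[
K_0=\{|h_1|+h_2\le0\},\qquad K_\pm=\{\pm h_1\ge0,\ |h_1|+h_2\ge0\}.
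\]
The cells are separated by a set $\mathcal T$ consisting of three rays. Note that $Ds\in K_s$.

At zero temperature a state $y$ is followed by a state $x$ with $(Jy)_i+Dy_i\in K_{x_i}$ for all $i$. Ties may be broken in any way. A pair $(x,y)$ is \emph{stationary} if
\begin{equation}\label{stat}
(Jy)_i+Dy_i\in K_{x_i},\qquad (Jx)_i+Dx_i\in K_{y_i}\qquad\text{for all }i.
\end{equation}
Evaluated on consecutive states, $x\cdot(J+D)y$ never decreases, and once it is constant these states form stationary pairs. Such a pair is a fixed point if $x=y$ and a two-cycle otherwise. Neuron $i$ \emph{flips} if $x_i\neq y_i$. For an arbitrary pair, neuron $i$ has \emph{margin} $\lambda$ if the discs of radius $\lambda$ around the two points in (\ref{stat}) lie in the required cells.

We retrieve $\xi=\xi^1$ and write $x^0_i=(\xi_i,\xi_i^2)$. A \emph{retrieval pair} is a stationary pair whose two states each differ from $x^0$ in at most $r_0N$ neurons. The constant $r_0=r_0(a,c_1,c_2)>0$ is fixed in Lemma \ref{valley}. Let $F$ be the largest fraction of flipping neurons in a retrieval pair. The largest value of the cycle parameter $\Delta$ of \cite{BB} lies between $F$ and $4F$.

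Finally, put
\[
b=\frac1{1-a},\qquad v_1=\frac{\alpha}{ac_1},\qquad v_2=\frac{\alpha}{a(1-a)^2c_2},
\]
and define $\eps$, $\nu$ and $\gamma$ by
\begin{equation}\label{gamma}
\eps=\exp\Big(-\frac{\min(b,2/a)^2}{2(v_1+v_2)}\Big),\qquad
\eps^{1+\nu}=\exp\Big(-\frac{b^2}{2v_2}\Big),\qquad
\gamma=\min\Big(2,\frac{4+2\nu}3\Big).
\end{equation}
The numbers $\nu>0$ and $\gamma$ do not depend on $\alpha$.

\section{Local-field theory}\label{fields}

We fix a small exponent $\zeta>0$, then take $\alpha$ small, and finally let $N\to\infty$. The abbreviation w.h.p.\ refers to this last limit. Constants $C$ depend only on $\zeta$ and the parameters in (\ref{hyp}). The letter $L$ stands for a factor $\alpha^{-C}$. Both may change from line to line. Since $\ln(1/\eps)$ is proportional to $1/\alpha$, any fixed positive power of $\eps$ outweighs $L$.

The density of a set $A$ of neurons is $[A]=|A|/N$. For $d\in(\R^2)^N$, we write $|d|_A$ for the Euclidean norm of its restriction to $A$, and $\|d\|_A=|d|_A/\sqrt N$.

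\subsection{Small sets of neurons}

The first estimate is uniform over all small changes of state, in the spirit of \cite{KP}.

\begin{lemma}\label{norm}
W.h.p., for every set $S$, the restriction of $J$ to $S\times S$ has norm at most $\ell([S])$, where $\ell(s)=C\sqrt{s\ln(e/s)}$. Consequently, with $\phi(s)=Cs^2\ln(e/s)$, every $d$ with $|d_i|\le3$ and support of density at most $s$ satisfies
\begin{align}
\|Jd\|_A^2&\le\phi(s)&&\text{if }[A]\le s,\label{l2}\\
\big[\{i:|(Jd)_i|\ge W\}\big]&\le\phi(s)/W^2&&\text{if }\phi(s)/W^2\le s/4.\label{spread}
\end{align}
\end{lemma}

\begin{proof}
Fix the dilution variables and a unit vector $z\in\R^N$. Up to a constant factor, $Nz\cdot J_kz$ is a quadratic form in the independent variables $\eta_{k,i}^\mu$. Its matrix has zero diagonal and consists of $p\le N$ blocks $(c_{k,ij}z_iz_j)_{i\ne j}$, each of Frobenius norm at most $1$. The Hanson-Wright inequality \cite{RV} gives
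\[
\Pr(|z\cdot J_kz|>t)\le2\exp(-N\min(t^2,t)/C).
\]
Now take a union bound over the at most $(eN/n)^n$ sets of size $n$, and over a $1/4$-net of $9^n$ unit vectors on each. For $C$ large in $\ell$, the failure probability is at most $4\sum_{n\ge1}(eN/n)^{-n}\to0$.

Inequality (\ref{l2}) follows on taking for $S$ the union of $A$ and the support of $d$. If the set in (\ref{spread}) had density above $s$, a subset of size $\lfloor sN\rfloor$ would contradict (\ref{l2}). So (\ref{l2}) applies to the set itself.
\end{proof}

We also need a bound in the opposite direction.

\begin{lemma}\label{anti}
Fix $s\in[\eps^3,1]$. W.h.p., every set $S$ with $[S]\ge s$ carries a vector $z\in\{\pm1\}^S$ with $-z\cdot J_1z\ge N[S]^{3/2}/L$.
\end{lemma}

\begin{proof}
Let $M_{ij}=N(J_{1,ij}^2-\mathrm EJ_{1,ij}^2)$. By the central limit theorem, the entries around a cycle of four distinct neurons are asymptotically independent. Their moments are bounded, so $\mathrm E\operatorname{tr}M^4=o(N^4)$ and w.h.p.\ $M$ has norm $o(N)$. Hence $\sum_{i,j\in S}J_{1,ij}^2\ge\alpha N[S]^2/C$ for all the sets considered.

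Let $z$ be the sign vector of a centred Gaussian vector on $S$ with covariance $I-J_1/\ell([S])$. Then $\mathrm Ez_iz_j=-\frac2\pi\arcsin(J_{1,ij}/\ell([S]))$ for $i\ne j$. The mean of $-z\cdot J_1z$ is therefore at least $\frac2\pi\sum_{i,j\in S}J_{1,ij}^2/\ell([S])$.
\end{proof}

\subsection{Fields produced by the pattern}

Let $h^0=Jx^0$. Given $\xi$ and the dilution, the patterns $\mu\ge2$ contribute independent centred terms to $(h_i^0,h_j^0)$, and the covariance between two different neurons is $O(1/N)$. Apply the central limit theorem to one neuron and to two. It follows that the empirical law of $(\xi_i,h_i^0)$ converges in probability to that of a pair $(\xi,G)$. Given $\xi$, the vector $G$ is Gaussian with covariance ${\rm diag}(v_1,v_2)$ and mean
\[
(\xi/a,\,1/a)\quad\text{if }\xi=\pm1,\qquad\qquad(0,-b)\quad\text{if }\xi=0.
\]

For $\xi=0$, each boundary line of $K_0$ has Gaussian exponent $b^2/(2(v_1+v_2))$. For $\xi=\pm1$, the boundary lines of $K_\xi$ have exponents $(2/a)^2/(2(v_1+v_2))$ and $1/(2a^2v_1)$. The condition $c_1\ge a^2c_2$ says exactly that the last exponent is at least $b^2/(2v_2)$. Displacements of order $\alpha$ change all these exponents by $O(1)$. Therefore
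\begin{equation}\label{G1}
\Pr\big(\dist(G,\R^2\setminus K_\xi)\le W\big)\le C\eps\,e^{CW/\alpha}\qquad(W\ge0),
\end{equation}
and for $0<W\le C\alpha$,
\begin{align}
\Pr\big(\dist(G,\mathcal T)\le W\big)&\le L\eps W,\label{G2}\\
\Pr\big(|G_1|\le W,\ G_2\ge-C\alpha\big)&\le L\eps^{1+\nu}W,\label{G3}\\
\Pr\big(|G_1|\le W,\ |G_2+D_2/2|\le D_2/20\big)&\ge\eps^{1+\nu}W/L\qquad(\text{if }J_{2,0}>0).\label{G4}
\end{align}
The same bounds hold w.h.p.\ for the corresponding densities of neurons. For (\ref{G1}) this is true for all $W$ at once, since finitely many multiples of $\alpha$ suffice.

\begin{lemma}\label{valley}
If $r_0$ is small, then w.h.p.\ the dynamics never leaves the set of states within $r_0N$ of $x^0$. Moreover, the states of every retrieval pair differ from $x^0$ on a set of density at most $C\eps$.
\end{lemma}

\begin{proof}
Let $y$ differ from $x^0$ on density at most $f\le2r_0$, and put $W^2=4\phi(f)/f$. The successor of $y$ can be wrong at $i$ only if $|(J(y-x^0))_i|\ge W$, or if $h_i^0$ is within $W+C\alpha$ of a wrong cell. By (\ref{spread}) and (\ref{G1}), its errors have density at most $f/4+C\eps e^{CW/\alpha}$. Choose $r_0$ so small that $e^{CW/\alpha}\le\eps^{-1/2}$. Taking $f=r_0$ proves the first claim.

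For a retrieval pair, let $f$ be the density of neurons that are wrong in either state. Then $f\le f/2+C\eps e^{CW/\alpha}$. This gives $f\le C\sqrt\eps$, hence $W\le\alpha$, hence $f\le C\eps$.
\end{proof}

In particular, retrieval pairs exist, and every cue within $r_0N$ of the pattern leads to one.

\subsection{Smoothed dynamics}

The case $J_{2,0}=0$ requires a better reference state than the pattern. Put $w=\eps^{1-\zeta}$, and let $\pi(h)$ be the point of the triangle ${\rm conv}\,\mathcal X$ nearest to $h/w$. The map $\pi$ is $1/w$-Lipschitz. Also, $\pi(h)=s$ whenever $h\in K_s$ and $\dist(h,\mathcal T)\ge2w$. Starting from $x^0$, define
\[
h^t=Jx^t,\qquad x_i^{t+1}=\pi(h_i^t).
\]
By induction, (\ref{G1}) and (\ref{spread}) with $W=\alpha$ show that $x^t-x^0$ has support of density at most $C\eps$.

\begin{lemma}\label{cavity}
Fix $t$ independently of $\alpha$, and fix $W\in[w,C\alpha]$. W.h.p.\ the density $Y$ of neurons with $\dist(h_i^t,\mathcal T)\le W$ is at most $L\eps W$. Here $L$ may depend on $t$.
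\end{lemma}

\begin{proof}
We use the cavity method and induction on $t$. The case $t=0$ is (\ref{G2}). Let $\mathcal G$ be the event that Lemma \ref{norm} and (\ref{G1}) hold, and that the claim holds at all earlier times with width $3w$. Fix a set $I$ of $n$ neurons, with $n$ independent of $N$. Let $\tilde x^u$ be the same iteration with the neurons of $I$ held at $(0,0)$.

\emph{Removing $I$ hardly changes the fields on $I$.} On $\mathcal G$, the Lipschitz property bounds $|x^u-\tilde x^u|$ and $|h^u-J\tilde x^u|$ uniformly in $N$ for $u\le t$. The differences $x^u-\tilde x^u$ are therefore supported on a set $S$ consisting of $I$, the neurons with $\dist(h_j^u,\mathcal T)\le3w$ for some $u<t$, and a bounded number of others. Thus
\[
\ell:=\ell([S])\le L\sqrt{\eps w}\le w/2.
\]
The norms $e_u=|x^u-\tilde x^u|_{I^c}$ satisfy $e_0=0$ and $e_{u+1}\le(\ell/w)(e_u+\sqrt{2n})$. Hence $e_t\le3\sqrt n\,\ell/w$, and
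\[
|h^t-J\tilde x^t|_I\le\ell e_t+\ell(n/N)\sqrt{2n}\le L\eps\sqrt n .
\]
So $|h_i^t-(J\tilde x^t)_i|\le w$ for all but at most $\alpha n$ members of $I$.

\emph{The cavity fields.} Condition on the network outside $I$. The fields $(J\tilde x^t)_i$, $i\in I$, are then independent, with coordinates
\[
\sum_\mu A_k^\mu\eta_{k,i}^\mu,\qquad A_k^\mu=\frac1{c_ka_k^2N}\sum_{j\notin I}c_{k,ij}\eta_{k,j}^\mu\tilde x^t_{k,j}.
\]
With $\tilde x^0$ in place of $\tilde x^t$, w.h.p.\ we have $\max_{\mu\ge2}|A_k^\mu|\le N^{-1/3}$ and $a_k\sum_{\mu\ge2}(A_k^\mu)^2=v_k+o(1)$, and the term $\mu=1$ is the mean of $G$ up to $o(1)$. The pattern matrices have norm at most $C\sqrt N$ w.h.p. Passing to $\tilde x^t$ therefore changes the vector $(A_k^\mu)_\mu$ by at most $C\sqrt\eps$ in Euclidean norm.

There are at most $C\sqrt N$ indices $\mu\ge2$ with $\max_k|A_k^\mu|>N^{-1/4}$, and their coefficients have square sum at most $C\eps$. By Hoeffding's inequality, their contribution exceeds $\alpha$ with probability at most $\eps^2$. The remaining sum is asymptotically Gaussian, with variances $v_k+O(\sqrt\eps)$. Such changes of mean and variance do not affect (\ref{G2}). So w.h.p.\ each cavity field is within $2W$ of $\mathcal T$ with conditional probability at most $L\eps W$.

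By exchangeability, the two steps give
\[
\limsup_N\mathrm E(Y^n1_{\mathcal G})\le2^n(L\eps W)^{(1-\alpha)n}.
\]
Thus $\limsup_N\Pr(Y>4(L\eps W)^{1-\alpha})\le2^{-n}$ for every $n$. Since $(\eps W)^{-\alpha}\le C$, the claim follows.
\end{proof}

\subsection{Switches}

In this subsection $J_{2,0}>0$, so that $D_2$ is a fixed multiple of $\alpha$. Let $\xi^*=0$ if $a\le2/3$, and $\xi^*=1$ otherwise. Given $\xi=\xi^*$, the density of $G$ on the line $h_1+h_2=0$ is largest at $(u^*,-u^*)$, where
\[
u^*=\frac{bv_1}{v_1+v_2}\quad(\xi^*=0),\qquad u^*=\frac{v_2-v_1}{a(v_1+v_2)}\quad(\xi^*=1).
\]
By (\ref{hyp}), $u^*$ is a positive constant. Put $h^*=(u^*,-u^*-D_2/2)$. Within distance $D_2$ of $h^*$ this density is at least $\eps/L$.

Let $R$ consist of the first $\lfloor\alpha^3N\rfloor$ neurons with $\xi_j=\xi^*$. A \emph{switch} is a neuron $j\in R$ with $|h_j^0-h^*|\le D_2/10$. By (\ref{G1}), the switches have density at most $C\eps$.

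A switch is \emph{idle} for a pair $(x,y)$ if $(Jx)_j$ and $(Jy)_j$ are within $D_2/4$ of $h^*$. It then has margin $D_2/10$ both in the constant state $0$ and in the constant state $+1$. If $x$ and $y$ differ from $x^0$ on density at most $C\eps$, then by (\ref{spread}) the switches that are not idle have density at most $L\eps^2$.

Take auxiliary independent fair signs $\omega_j$. A switch starts in the state $0$ if $\omega_j=1$, and in the state $+1$ otherwise. To \emph{toggle} it is to give it the other state, in both $x$ and $y$. This adds to both $Jx$ and $Jy$ the vector
\[
g_j=\omega_j\,(J_{1,ij},J_{2,ij})_{i\le N}.
\]

\begin{lemma}\label{switch}
There are $\rho=\eps/L$ and $\kappa=1/L$ such that w.h.p.\ the following holds. For every unit vector $r\in(\R^2)^N$ whose support has density at most $\eps^{5/4}$, at least $\rho N$ switches satisfy $g_j\cdot r\ge\kappa/\sqrt N$.
\end{lemma}

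\begin{proof}
Reserve a set $P$ of $\lfloor\alpha^4N\rfloor$ pattern indices $\mu\ge2$. Let $h_j'$ be the part of $h_j^0$ that comes from neurons outside $R$ and patterns outside $P$. Let $\mathcal F$ be generated by $\xi$, the dilution and all pattern entries outside $R$. Four facts hold w.h.p.
\begin{enumerate}
\item[(a)] At most $\eps^2N$ neurons of $R$ have $|h_j^0-h_j'|>D_2/20$. Indeed, the limiting empirical law of this difference is Gaussian, with mean $O(\alpha^3)$ and variance $O(\alpha^4)$.
\item[(b)] For all but $o(N)$ neurons of $R$, we have $\Pr(|h_j'-h^*|\le D_2/20\mid\mathcal F)\ge\eps/L$. This is the central limit theorem for the sum over $\mu$.
\item[(c)] For each $k$, every neuron has a coupling of type $k$ to at least a fraction $c_k/2$ of $R$.
\item[(d)] For each $k$ and every $z\in\R^N$ with support of density at most $\eps^{5/4}$,
\[
\frac1N\sum_{\mu\in P}\Big(\sum_iz_i\eta_{k,i}^\mu\Big)^2\ge\frac{a_k\alpha^4}2|z|^2.
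\]
The diagonal entries of this form are $a_k\alpha^4+o(1)$, and the proof of Lemma \ref{norm} bounds its off-diagonal part by $\ell(\eps^{5/4})$.
\end{enumerate}

Fix a support $S$ and a unit vector $r$ on it. Condition on $\mathcal F$ and on the pattern entries in $S$, assuming (b), (c), and (d) on $S$. By (c) and averaging, at least $|R|/C$ neurons $j\in R\setminus S$ satisfy both (b) and $\sum_{k,i}c_{k,ij}r_{k,i}^2\ge1/C$.

For such a $j$, condition further on its entries outside $P$, which determine $h_j'$. Then $\sqrt N\omega_jg_j\cdot r$ is a constant plus a sum of independent centred terms. By (d) the variance is at least $\alpha^4/C$, and the fourth moment is at most $C$ times the square of the second. The Paley-Zygmund inequality and the independent sign $\omega_j$ give $g_j\cdot r\ge2\kappa/\sqrt N$ with probability at least $1/C$, for a suitable $\kappa=1/L$.

These trials are independent for different $j$. Hence, for a suitable $\rho=\eps/L$, at least $2\rho N$ neurons satisfy both this inequality and $|h_j'-h^*|\le D_2/20$, except with probability $e^{-\rho N/2}$.

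There are only $\exp(L\eps^{5/4}N)$ choices of $S$ and of $r$ in an $\eps$-net, so a union bound applies. Since $J$ has norm at most $C$, changing $r$ by $\eps$ changes $g_j\cdot r$ by more than $\kappa/\sqrt N$ for at most $L\eps^2N$ indices $j$. Discard these and the neurons in (a).
\end{proof}

From now on we fix a realization for which the preceding estimates hold. Give each neuron a \emph{target}, a non-empty closed convex set $\Gamma_i\subset\R^2$, for its mean field $\bar h_i=(J(x+y))_i/2$. Neuron $i$ is \emph{off target} if $\bar h_i\notin\Gamma_i$. The \emph{defect} is $(N^{-1}\sum_i\dist(\bar h_i,\Gamma_i)^2)^{1/2}$. A switch is barred from further toggling once it has been toggled or otherwise reassigned.

\begin{lemma}[Steering]\label{steer}
Suppose the defect is at most $\delta$, where $\delta\ge1/N$ and $m:=3\delta/\kappa\le\rho/2$, and that at most $\rho N/2$ switches are barred. Suppose also that after any sequence of at most $mN$ allowed toggles, the neurons off target have density at most $s\in[1/N,\eps^{5/4}]$. Then at most $mN$ toggles suffice to bring the defect below $Ls\ln(e/s)$.
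\end{lemma}

\begin{proof}
Let $r_i$ be the vector from $\bar h_i$ to the nearest point of $\Gamma_i$. By Lemma \ref{switch} we can toggle a switch with $g_j\cdot r\ge\kappa|r|/\sqrt N$. Let $r'$ be the new vector, and let $A$ be the set of neurons off target before or after the toggle. Then
\[
|r'|^2\le|r-g_j|_A^2\le|r|^2-2\kappa|r|/\sqrt N+2\ell(3s)^2 .
\]
As long as the defect $|r|/\sqrt N$ exceeds $2\ell(3s)^2/\kappa$, the right side is at most $|r|^2-\kappa|r|/\sqrt N$. Each toggle then lowers the defect by at least $\kappa/(2N)$.
\end{proof}

The next lemma turns an almost stationary pair into an exactly stationary one. Repairing ever fewer constraints with fresh variables is an idea that Kim and Roche \cite{KR} used for the binary perceptron.

\begin{lemma}[Repair]\label{repair}
Let $\eps^2\le\lambda\le\eps^{2/3}$. Suppose that $x$ and $y$ differ from $x^0$ on density at most $C\eps$, and that all but $\rho N/4$ switches are unbarred and in their starting state. Suppose that the neurons without margin $2\lambda$ have density at most $\lambda^2\eps^{1/4}$. Then changing at most $\lambda^2N$ neurons gives a pair in which every neuron has margin $\lambda$.
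\end{lemma}

\begin{proof}
For $n\ge1$ put
\[
t_n=\eps^{(3/2)^n/6},\quad f_n=\lambda^2t_n,\quad\theta_n=2^{-n}\lambda/3,\quad\lambda_1=2\lambda,\quad\lambda_{n+1}=\lambda_n-3\theta_n>\lambda .
\]
Factors $L$ will not depend on $n$. Since $\ln(e/f_n)\le L(3/2)^n$, for small $\alpha$ we have
\begin{equation}\label{fast}
L\,64^n\,t_n^{1/2}\ln^4(e/f_n)\le1\qquad\text{for all }n.
\end{equation}
This also verifies the side condition of (\ref{spread}) at each use below. At the start of round $n$, assume that the set $B$ of neurons without margin $\lambda_n$ has density at most $f_n$. If $f_n<1/N$, then $B$ is empty and we stop.

\emph{Reassignment.} Put $\hat h=J(x-y)/2$. For fixed $\hat h_i$, the conditions (\ref{stat}) for all nine values of $(x_i,y_i)$ are delimited by a bounded number of lines in the $\bar h_i$-plane. For $i\in B$, choose a point $u_i$ within $C\lambda$ of $\bar h_i$ and at distance at least $2\lambda$ from these lines. Give $i$ the states $(s,s')$ that maximize
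\[
s\cdot(u_i-\hat h_i)+s'\cdot(u_i+\hat h_i)+s\cdot Ds'.
\]
With mean field $u_i$, these states would satisfy (\ref{stat}) with margin $2\lambda$. Let $E$ be the set on which the reassignments change $Jx$ or $Jy$ by at least $\theta_n$. Then $[E]\le2\phi(f_n)/\theta_n^2$.

\emph{Steering.} Toggles do not change $\hat h$, so its new value stays fixed for the rest of the round. For $i\in E$ take $\Gamma_i=\R^2$. For any other neuron, let $\Gamma_i$ be the set of mean fields that give it margin $\lambda_n-2\theta_n$. In this round we toggle only unbarred switches outside $B\cup E$ that are now idle. For them we require the margin in both constant states.

Neurons of $B\setminus E$ have non-empty targets within distance $C\lambda$. Neurons outside $B\cup E$ are at least $\theta_n$ inside their targets. Lemma \ref{steer} therefore applies with
\[
\delta=C\lambda\sqrt{f_n},\qquad s=f_n+\phi(m)/\theta_n^2\le L4^nf_n\ln(e/f_n)\le\lambda^2 .
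\]
It leaves a defect of at most $L4^nf_n\ln^2(e/f_n)$. A neuron now has margin $\lambda_{n+1}$ unless it lies in $E$ or is farther than $\theta_n$ from its target. By (\ref{fast}), these exceptions have density at most
\[
L\,64^nf_n^2\ln^4(e/f_n)/\lambda^2\le\lambda^2t_n^{3/2}=f_{n+1}.
\]

All rounds together change a density of at most $L\lambda^2\sum_nt_n^{1/2}\le\lambda^2$. This is much smaller than $\rho$, so the bound on barred switches holds throughout.
\end{proof}

\section{Two-cycles in the retrieval state}\label{cycles}

In both theorems the parameters (\ref{hyp}) and a number $\zeta>0$ are fixed. The load is fixed below some $\alpha_0>0$ that depends only on them, and $J_{1,0}\in[0,1]$. The conclusions hold with probability tending to one as $N\to\infty$.

\begin{theorem}\label{T0}
Let $J_{2,0}=0$. Then $F\le\eps^{2-\zeta}$, and $F=0$ if $J_{1,0}\ge\eps^{1-\zeta}$. If also $J_{1,0}=0$, any two states that occur in retrieval pairs differ in at most $\eps^{2-\zeta}N$ neurons.
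\end{theorem}

\begin{theorem}\label{T1}
Let $J_{2,0}>0$.
\begin{enumerate}
\item[(i)] If $J_{1,0}\le\eps^{\gamma/2+\zeta}$, then $\eps^{\gamma+\zeta}\le F\le\eps^{\gamma-\zeta}$. The lower bound is achieved by a two-cycle without ties.
\item[(ii)] If $J_{1,0}\ge\eps^{\gamma/2-\zeta}$, then $F=0$.
\end{enumerate}
\end{theorem}

As $\zeta$ is arbitrary, it is enough to prove these statements with fixed multiples of $\zeta$ in the exponents.

Both proofs use the local form of the positivity argument of \cite{GFP}. For a stationary pair and $d=x-y$, adding the two optimality conditions in (\ref{stat}) gives
\begin{equation}\label{local}
d_i\cdot Dd_i\le-d_i\cdot(Jd)_i .
\end{equation}
Sum over $i$, and use $|d_{2,i}|\le|d_{1,i}|$ and Lemma \ref{norm}. A cycle that flips a fraction $f>0$ of the neurons can thus exist only if
\begin{equation}\label{kill}
D_1\le2\ell(f).
\end{equation}

\subsection{No biquadratic self-coupling}

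\begin{proof}[Proof of Theorem \ref{T0}]
Put $\bar w=\max(w,D_1)$, $W_0=1$ and
\[
W_{t+1}=\max\big(\bar w,(\eps W_t^2)^{1/3}\big).
\]
For a retrieval pair $(x,y)$, let $f_t$ be the density of neurons at which $x$ or $y$ differs from the smoothed state $x^t$. We show by induction that $f_t\le L\eps W_t$. For $t=0$ this is Lemma \ref{valley}.

Suppose that $\dist(h_i^t,\mathcal T)>2W_{t+1}$, and that $J(x-x^t)$ and $J(y-x^t)$ are both smaller than $W_{t+1}$ at $i$. Since $D_2=0$ and $D_1\le W_{t+1}$, both points in (\ref{stat}) lie in the interior of the cell of $h_i^t$. Hence $x_i=y_i=x_i^{t+1}$. Lemma \ref{cavity} and (\ref{spread}) now give
\[
f_{t+1}\le L\eps W_{t+1}+L\eps^2W_t^2/W_{t+1}^2\le L\eps W_{t+1}.
\]
The side condition of (\ref{spread}) holds because $\eps W_t/W_{t+1}^2\le(\eps/W_t)^{1/3}\le\eps^{\zeta/3}$.

We have $W_t=\max(\bar w,\eps^{1-(2/3)^t})$, which equals $\bar w$ once $(2/3)^t\le\zeta$. So all retrieval pairs are within density $L\eps\bar w$ of one and the same $x^t$. If there is a cycle, (\ref{kill}) gives $D_1^2\le L\eps\bar w$, which forces $D_1\le w$. Whenever $D_1\le w$, the bound $L\eps\bar w$ equals $L\eps^{2-\zeta}$. All three assertions follow.
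\end{proof}

\subsection{Positive biquadratic self-coupling: upper bounds}

Let a retrieval pair flip a fraction $f\le C\eps$ of the neurons. If neuron $i$ alternates between $0$ and $\pm1$, then (\ref{local}) gives $|(Jd)_i|\ge D_2/\sqrt2$. By (\ref{l2}), such neurons have density at most $2\phi(f)/D_2^2\le f/2$.

Every other flipping neuron alternates between $+1$ and $-1$. By (\ref{stat}), one of $(Jx)_{1,i}$ and $(Jy)_{1,i}$ is then non-negative and the other is non-positive. If both $(Jx)_i$ and $(Jy)_i$ are within $W$ of $h_i^0$, it follows that $|h^0_{1,i}|\le W$. Since the neuron stays active, also $h^0_{2,i}\ge-D_2-3W$. By (\ref{G3}), (\ref{spread}) and Lemma \ref{valley},
\begin{equation}\label{balance}
f/2\le L\eps^{1+\nu}W+L\eps^2/W^2\qquad(\eps^{1/3}\le W\le\alpha).
\end{equation}
The choice $W=\min(\alpha,\eps^{(1-\nu)/3})$ gives $F\le L\eps^\gamma$. By (\ref{kill}), a cycle then requires $D_1\le L\eps^{\gamma/2}$. This proves part (ii) of Theorem \ref{T1} and the upper bound in part (i).

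\subsection{Positive biquadratic self-coupling: construction of a cycle}

We now show that the switches can realize the balance (\ref{balance}). Assume $\zeta<1/20$, and also $\zeta<1-\nu$ if $\nu<1$. Put
\[
s_0=\eps^{\gamma+\zeta},\qquad s'=s_0\eps^{-\zeta/4},\qquad q=s'/\eps,\qquad\lambda=\sqrt{s_0}\,\eps^{\zeta},
\]
and suppose that $D_1\le\lambda$. Until Step 5 the two states of the pair are equal.

\medskip\noindent\emph{Step 1: a base state.}
By (\ref{G2}) and (\ref{spread}), for every state $x$ within density $C\eps$ of $x^0$,
\begin{equation}\label{bulk}
\dist(h_i^0,\mathcal T)>2\eps^{1/3}\quad\text{and}\quad|(Jx)_i-h_i^0|<\eps^{1/3}
\end{equation}
hold outside a set of density $L\eps^{4/3}$.

Define $x'$ by giving each switch its starting state, and every other neuron a state $s$ with $h_i^0\in K_s$. The switches that are idle for $(x',x')$ are called \emph{usable}, and the others are barred. Define $x''$ by keeping the usable switches and giving every other neuron a state $s$ with $(Jx')_i\in K_s$. Both states are within density $C\eps$ of $x^0$. By (\ref{bulk}) they differ from each other on density at most $L\eps^{4/3}$.

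\medskip\noindent\emph{Step 2: the candidates.}
Let $\Sigma$ be the segment $\{h_1=0,\ |h_2+D_2/2|\le D_2/20\}$. We choose a set $V_0$ of $\lfloor s_0N\rfloor$ neurons that are silent in $x''$ and are not switches, such that
\begin{equation}\label{cand}
\|\dist(Jx'',\Sigma)\|_{V_0}\le C\eps^{1+\zeta/4}.
\end{equation}

If $\nu\ge1$, then $\sqrt{s_0}=\eps^{1+\zeta/2}$. Any such neurons with $|(Jx'')_i|\le2b$ will do, and most neurons with $\xi_i=0$ qualify.

If $\nu<1$, put $W=\eps^{(1-\nu)/3-\zeta/4}$. By (\ref{G4}), the neurons with $h_i^0$ within $W$ of $\Sigma$ have density at least $\eps^{\gamma-\zeta/4}/L$. None of them is a switch. By (\ref{spread}), the neurons at which $Jx'$ or $Jx''$ differs from $h^0$ by at least $W$ have density at most $L\eps^{\gamma+\zeta/2}$. Choose $V_0$ in the first set and outside the second. These neurons are silent in $x''$, and (\ref{cand}) holds because $W\sqrt{s_0}=\eps^{1+\zeta/4}$.

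\medskip\noindent\emph{Step 3: steering the candidates.}
Let $\bar g=q\sum_jg_j$, summed over the usable switches. By (\ref{l2}), $\|\bar g\|_{V_0}\le Ls'$. For $i\in V_0$ take the target $\Sigma-\bar g_i$. For any other neuron take the set of fields that give it margin $7\sqrt\eps$. For usable switches this margin is required in both constant states.

A neuron outside $V_0$ is on target if it satisfies (\ref{bulk}) both for $x'$ and for the current state. So the neurons off target have density at most $L\eps^{4/3}$, whichever switches are toggled. At the start, the distance of such a neuron from its target is at most $C\sqrt\eps+|(J(x''-x'))_i|$. With (\ref{l2}) and (\ref{cand}), the initial defect is at most
\[
L\eps^{7/6}+C\eps^{1+\zeta/4}+Ls'\le L\eps^{1+\zeta/4}.
\]
Lemma \ref{steer} reduces it to $\delta=L\eps^{4/3}$.

Now lower the required margins by $2\sqrt\eps$ and steer again. A neuron outside $V_0$ can be off its new target only if it was farther than $\sqrt\eps$ from the old one, or if the new toggles move its field by at least $\sqrt\eps$. These neurons have density at most $L\delta^2/\eps$. The defect therefore drops to $L(s_0+\delta^2/\eps)\le L(s_0+\eps^{5/3})$. One more such round gives $L(s_0+\eps^{7/3})\le Ls_0$. The required margins are now $3\sqrt\eps$, and the toggled switches have density at most $L\eps^{1+\zeta/4}$.

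\medskip\noindent\emph{Step 4: random toggles.}
Steering places the fields on $V_0$ only to within about $L\sqrt{s_0}$, which is larger than $\lambda$. To select smaller fields, toggle each remaining usable switch independently with probability $q$. With probability tending to one, at most $Cs'N$ are toggled.

The mean of the added field is $\bar g$ minus the contribution of the switches used in Step 3. By (\ref{l2}), this contribution has $\|\cdot\|_{V_0}$-norm at most $qL\eps^{1+\zeta/4}=Ls_0$. So for at least half of $V_0$, the first coordinate of the new field has a mean of absolute value at most $L\sqrt{s_0}$.

Its variance lies between $s'/L$ and $Ls'$. The lower bound is Lemma \ref{switch} for a coordinate vector, and the upper bound is Lemma \ref{norm}. In particular the mean is smaller than the standard deviation. The summands are bounded by $\ell(2/N)\to0$. By the central limit theorem, this coordinate lies in $[-\lambda,\lambda]$ with probability at least $\lambda/(L\sqrt{s'})$.

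We fix an outcome with at most $Cs'N$ toggles for which this happens on a set $V_1\subset V_0$ of density
\[
s_1\ge\frac{s_0\lambda}{L\sqrt{s'}}\ge\lambda^2\eps^{-\zeta/2}.
\]

\medskip\noindent\emph{Step 5: the flipping neurons.}
Let $z\in\{-1,0,1\}^{V_1}$ maximize
\[
-z\cdot J_1z-20\lambda|z|^2,
\]
and let $V$ be its support. By Lemma \ref{anti} the maximum is at least $Ns_1^{3/2}/L$. By Lemma \ref{norm} it is at most $N[V]\ell(s_1)$. Hence $[V]\ge s_1/L\ge2\lambda^2$. Setting one coordinate to zero cannot increase the value, so
\begin{equation}\label{gap}
-z_i(J_1z)_i\ge10\lambda\qquad(i\in V).
\end{equation}
On $V$ put $x_i=(z_i,1)$ and $y_i=(-z_i,1)$. Elsewhere let both $x$ and $y$ equal the state obtained in Step 4.

\medskip\noindent\emph{Step 6: the margins.}
Steps 4 and 5 changed a density of at most $Cs'$. By (\ref{spread}) and the final defect of Step 3, the neurons outside $V_0$ have margin $\sqrt\eps\ge2\lambda$, except for a density $L(s')^2/\eps$.

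In the same way, and because $\|\bar g\|_{V_0}\le Ls'$, all of $V_0$ except a density $L(s')^2$ has both $(Jx)_i$ and $(Jy)_i$ within $D_2/10$ of $(0,-D_2/2)$. If such a neuron is outside $V$, it is silent and has margin $D_2/10$. If it is in $V$, both points in (\ref{stat}) have second coordinate at least $2D_2/5$. By (\ref{gap}), their first coordinates have the required signs and absolute value at least $10\lambda-\lambda-D_1\ge8\lambda$.

Since $\gamma>4/3$, the neurons without margin $2\lambda$ have density at most
\[
L(s')^2/\eps=L\eps^{2\gamma-1+3\zeta/2}\le\lambda^2\eps^{1/4}.
\]
Lemma \ref{repair} now yields a stationary pair within density $C\eps$ of $x^0$ in which every neuron has margin $\lambda$. At least $\lambda^2N=\eps^{\gamma+3\zeta}N$ neurons of $V$ still alternate in sign. This completes the proof of Theorem \ref{T1}.\qed

\subsection{The effect of activity and dilution}

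Comparing the two theorems gives the following.

\begin{corollary}
Assume (\ref{hyp}) and $\nu<1$, and let $J_{1,0}=\eps^\theta$ with $\gamma/2<\theta<1$ fixed. At every sufficiently small load, w.h.p.\ all retrieval pairs are fixed points if $J_{2,0}=0$. For any fixed $J_{2,0}>0$, at every sufficiently small load, w.h.p.\ some retrieval pair flips a fraction $\eps^{\gamma+o(1)}$ of the neurons.
\end{corollary}

For $a\le2/3$, equation (\ref{gamma}) gives $\nu=(1-a)^2c_2/c_1$. Pruning the biquadratic couplings thus drives $\gamma$ towards $4/3$. With equal connectivities, the activities $a=1/2$, $2/3$ and $4/5$ considered in \cite{BB} give $\gamma=3/2$, $38/27$ and $2$.

For the fully connected network with uniform patterns, $\eps=e^{-3/(10\alpha)}$. With a positive biquadratic self-coupling, the largest cycle flips a fraction $e^{-(19/45+o(1))/\alpha}$ of the neurons, and the threshold for $J_{1,0}$ is $e^{-(19/90+o(1))/\alpha}$. By comparison, positive semidefiniteness of $J_1+D_1$ at load $\alpha<1$ needs $J_{1,0}\ge1$ in the limit $N\to\infty$.

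\section{Concluding remarks}\label{end}

At small load the two self-couplings of the BEG network play different roles. An exponentially small bilinear self-coupling removes every two-cycle near the pattern. In particular there are none for the choice $J_{k,0}=a_k$ used in \cite{BB}. A biquadratic self-coupling alone leaves extensive cycles, and for $\nu<1$ it raises the bilinear threshold by an exponentially large factor.

The theorems concern the set of all zero-temperature stationary states near a pattern. They do not say which of these states a typical cue reaches, nor that the cycles carry thermodynamic weight. When both self-couplings vanish, Theorem \ref{T0} shows that all stationary states near the pattern agree outside a fraction $\eps^{2-o(1)}$ of the neurons, but it does not decide whether cycles exist. That case of the conjecture in \cite{BB} remains open. So do the range $c_1<a^2c_2$ and the limit of extreme dilution.

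\end{document}
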